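\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{{\cal X}}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Difference-Convexity of the Standard Deviation \\ under Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The standard deviation of a difference-of-convex (dc) random function is known to be dc when there are finitely
many scenarios, by a decomposition that grows like the square root of their number. We ask what remains of this
property under a general distribution. It fails for dc random functions, already for a linear recourse function of one
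variable. Our main result is that it holds for every square-integrable {\sl convex} random function of $n$ variables,
with no assumption on the distribution and no lower bound on the variance. The decomposition is given by one explicit
supremum, built from the statistical leverage of the subgradients. Its size is $O(n)$ for every distribution, and
order $\sqrt{n}$ can be necessary. The dc property extends to the $L^p$-deviations for all finite $p$, to deviations from the
conditional value-at-risk, to weakly convex losses, and to four classes of quadratic recourse functions. It does not
extend to the $L^\infty$-norm, or to the $L^p$-norm of the negative part alone when $p > 1$.
\end{abstract}

\section{Introduction}

The calculus of difference-of-convex (dc) functions rests on the composition theorem of Hartman \cite{Hartman59} and on
its extension to delta-convex mappings by Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ89}. Nouiehed, Pang, and Razaviyayn
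\cite{NPR19} brought this calculus to risk analysis. For a random function $f(x,\omega)$ that is dc in $x$, they proved that the
conditional value-at-risk (CVaR), the variance, and the absolute deviation are dc in $x$. Apart from integrability,
these three results need nothing from the distribution. Their result for the standard deviation
\[
\sigma(x) \, \triangleq \, \sqrt{ \E\left[ \, f(x,\omega) - \mu(x) \, \right]^2 }, \qquad \mbox{where } \mu(x) \, \triangleq \, \E f(x,\omega),
\]
is different: it assumes finitely many scenarios. The proof convexifies one scenario at a time. For a convex $f$ and $S$ equally likely
scenarios, it shows that $\sigma + 2\sqrt{S} \, \mu$ is convex, which says nothing in the limit $S \to \infty$.

\gap

The present paper asks whether finiteness is really needed. The answer depends on the shape of $f(\bullet,\omega)$.
If this function may change once from convex to concave, then finiteness is needed and $\sqrt{S}$ is the right order.
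If it is convex, as in classical two-stage stochastic programming and in learning with a convex loss, then $\sigma$ is dc
under every distribution, and the dimension $n$ of $x$ takes over the role of $S$. Specifically, we construct a convex function $H$ such that
\begin{equation} \label{eq:intro}
\sigma + H \mbox{ is convex} \qquad \mbox{and} \qquad \left| \, H - (10n + 21) \, \mu \, \right| \, \leq \, 10 \, (n+2) \, \sigma .
\end{equation}

The convex case does not follow from the composition theorems. Applied to the square root of the variance, Hartman's
theorem works only where $\sigma > 0$, and the decomposition deteriorates as $\sigma$ approaches zero. One may instead regard $\sigma$ as
the norm of the $L^2$-valued mapping $x \mapsto f(x,\bullet) - \mu(x)$ and try the theory of \cite{VZ89}. But an
operator that is convex in the pointwise order need not be delta-convex; see \cite{VZ06} for a comparison of the two notions. For instance,
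the derivative of $x \mapsto \max(x - \omega,0) \in L^2(0,1)$ has unbounded variation. Nor can the upper and lower parts be treated
separately: we show that the $L^2$-norm of a convex random function is dc, although the $L^2$-norm of its negative part need not be.

\gap

The nonconvexity of variance-based objectives with convex costs is well documented in stochastic programming
\cite{Ahmed06} and in statistical learning \cite{DN19,MP09}. Two responses are closest to our work. Duchi and Namkoong \cite{DN19}
replace the sum of the mean and a multiple of the standard deviation by a convex, distributionally robust surrogate,
which is exact where the variance is large enough. Liu, Cui, and Pang \cite{LCP22} construct convex majorants for compound
programs with isotone convex outer functions, and apply them to deviations based on the optimized certainty equivalent.
Neither paper gives a dc decomposition of $\sigma$ under a general distribution, and we are not aware of one elsewhere that is valid near points of zero variance.
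Our construction borrows one classical tool: a finite-dimensional subspace of $L^p$ has a pointwise envelope
whose norm is bounded in terms of the dimension. This fact is familiar from leverage scores in regression and from the change of density of Lewis \cite{Lewis78}.

\subsection{Significance of the result}

Points of zero variance, when they exist, are the global minimizers of $\sigma$. They are the perfect hedges of a portfolio problem and
the interpolating models of a learning problem, so a deviation penalty pushes the decision toward the very region that the composition
theorems exclude. By (\ref{eq:intro}), the objective $\mu + \lambda \sigma$ and the constraint function of $\mu + \lambda \sigma \leq 0$ are dc on the
whole domain, for the true distribution as well as for its samples. For bounded losses, the decompositions of the sampled problems stay bounded as the sample grows.

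\gap

Two limitations should be stated. The function $H$ is defined by a supremum over the domain, and we do not claim that it can be evaluated efficiently.
Also, we locate the best constant in (\ref{eq:intro}) only between the orders $\sqrt{n}$ and $n$.

\subsection{Organization of the paper}

Section~\ref{sec:setting} defines the random functions and the deviations to be studied. Section~\ref{sec:proof} proves the main theorem on the norm of a convex random function
and derives (\ref{eq:intro}) from it. Section~\ref{sec:recourse} treats quadratic recourse functions.
Section~\ref{sec:limits} contains the counterexamples and the lower bounds.

\section{Random Functions and Their Deviations} \label{sec:setting}

Let $(\Omega,{\cal F},\mathbb{P})$ be any probability space and let $\X \subseteq \R^n$ be a nonempty convex set. A function is dc on $\X$ if it
is the difference of two real-valued convex functions on $\X$. Fix $p \in (1,\infty)$ and put $p' \triangleq p/(p-1)$. For random variables $U$ and $Z$ we write
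\[
\langle U,Z \rangle \triangleq \E[UZ], \qquad Z_\pm \triangleq \max(\pm Z,0), \qquad \| Z \|_p \triangleq \left( \E |Z|^p \right)^{1/p}, \qquad
\sigma_p(Z) \triangleq \| Z - \E Z \|_p .
\]
Thus $\sigma_2$ is the standard deviation. Inequalities between random variables hold almost surely. We omit $p = 1$ because the absolute deviation is covered by \cite{NPR19}.

\gap

For $f : \X \times \Omega \to \R$, the random variable $f(x,\bullet)$ is denoted by $f(x)$. We consider two classes of such functions.

\gap

$\bullet$ We call $f$ a {\sl convex $L^p$ random function} if $f(x) \in L^p$ for every $x \in \X$ and $f(\bullet,\omega)$ is convex and lower
semicontinuous on $\X$ for every $\omega$. The semicontinuity is automatic when $\X$ is open.

\gap

$\bullet$ More generally, we allow
\begin{equation} \label{eq:class}
f(x,\omega) \, = \, s(\omega) \, f_0(x,\omega) + \sum_{j=1}^m c_j(\omega) \left[ \, g_j(x) - h_j(x) \, \right],
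\end{equation}
where $f_0$ is a convex $L^p$ random function, $s$ is a measurable function with values in $\{ -1,1 \}$, each $c_j$ is in $L^p$, and $g_j$ and $h_j$ are deterministic
convex functions on $\X$. So each scenario is convex or concave, up to finitely many dc terms shared by all scenarios. Taking $m = 1$, $g_1 = 0$, and $h_1(x) = x^Tx$
covers the weakly convex losses whose modulus of weak convexity is in $L^p$.

\gap

The following constants depend only on $n$ and $p$, and are increasing in $n$:
\begin{equation} \label{eq:constants}
\kappa \, \triangleq \, \left\{ \begin{array}{ll} \sqrt{n+1} & \mbox{if } p = 2 \\ [2pt] n+1 & \mbox{otherwise,} \end{array} \right.
\qquad r \, \triangleq \, \kappa^{p-1}, \qquad K_p(n) \, \triangleq \, 2r \, (5r)^{p-1}.
\end{equation}
In particular, $K_2(n) = 10 \, (n+1)$.

\section{Proof of Difference-Convexity} \label{sec:proof}

The function $\| f(x) \|_p$ can fail to be convex only because of the scenarios in which $f(x)$ is negative. To repair it near a point $y$, it suffices to add
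$\langle W,f(x) \rangle$ for a weight $W$ that dominates $( f(y)_- / \| f(y) \|_p )^{p-1}$. In general no single weight works for all $y$.
We therefore attach a weight to each tangent of $f$ and take a supremum over the tangents. The supremum is designed so that any tangent that nearly attains it at $y$
carries a weight that is adequate at $y$.

\subsection{Tangents and their weights} \label{subsec:tangents}

In this subsection and the next, $f$ is a convex $L^p$ random function. Passing to the affine hull of $\X$ can only lower $n$, so we assume that $\X$ has a nonempty interior.

\begin{lemma} \label{lm:tangent} \rm
For each $x \in \mbox{int} \, \X$ there is a random vector $\zeta_x$ with entries in $L^p$ such that the affine mapping
$a_x(y) \triangleq f(x) + \zeta_x^T(y - x)$ satisfies $a_x(y) \leq f(y)$ for all $y \in \X$. Moreover,
\[
\inf_{x \, \in \, {\rm int} \, \X} \, \| \, f(y) - a_x(y) \, \|_p \, = \, 0, \qquad \forall \, y \in \X .
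\]
\end{lemma}

\noindent {\bf Proof.} Let $x \in \mbox{int} \, \X$. The subdifferential of $f(\bullet,\omega)$ at $x$ is nonempty. It is the set of vectors $\zeta$ with
$\zeta^T(z - x) \leq f(z,\omega) - f(x,\omega)$ for all $z$ in a fixed countable dense subset of $\mbox{int} \, \X$. A nonempty set defined by countably many linear
inequalities with measurable data has a measurable selection \cite[Chapter~14]{RW98}; call it $\zeta_x$. For small $\delta > 0$ and each coordinate vector $e^i$, we have
$\pm \delta \, \zeta_x^Te^i \leq f(x \pm \delta e^i) - f(x)$. Hence the entries of $\zeta_x$ are in $L^p$.

\gap

Now let $y \in \X$ and $x^0 \in \mbox{int} \, \X$. For $t \in (0,1)$, the point $x^t \triangleq (1-t) y + t x^0$ is interior, and
\begin{equation} \label{eq:sandwich}
f(y) \, \geq \, a_{x^t}(y) \, = \, \frac{f(x^t) - t \, a_{x^t}(x^0)}{1-t} \, \geq \, \frac{f(x^t) - t \, f(x^0)}{1-t} \, .
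\end{equation}
By convexity and lower semicontinuity, $f(x^t,\omega) \to f(y,\omega)$ as $t \downarrow 0$. The convergence is dominated in $L^p$, because
$a_{x^0}(x^t) \leq f(x^t) \leq (1-t) f(y) + t f(x^0)$. Thus (\ref{eq:sandwich}) gives $a_{x^t}(y) \to f(y)$ in $L^p$. \hfill $\Box$

\gap

The next lemma is the classical envelope bound mentioned in the Introduction. It is the only source of the dependence on $n$.

\begin{lemma} \label{lm:weight} \rm
For each $x \in \mbox{int} \, \X$ there is a random variable $W_x \geq 0$ with $\| W_x \|_{p'} \leq r$ such that, for all $y \in \R^n$,
\begin{description}
\item[(a)] $| a_x(y) |^{p-1} \, \leq \, \| a_x(y) \|_p^{p-1} \, W_x$;
\item[(b)] $\| a_x(y) \|_p \, \leq \, \langle W_x, | a_x(y) | \rangle$.
\end{description}
\end{lemma}

\noindent {\bf Proof.} The values of $a_x$ lie in the subspace $V \subseteq L^p$ spanned by $f(x)$ and the entries of $\zeta_x$. Its dimension is at most $n+1$.
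If $p = 2$, let $\{ v_i \}$ be an orthonormal basis of $V$ and put $w \triangleq ( \sum_i v_i^2 )^{1/2}$. Otherwise, use Auerbach's lemma
\cite[Proposition~1.c.3]{LT77} to choose a basis $\{ v_i \}$ of unit vectors whose coordinate functionals have norm one, and put $w \triangleq \sum_i | v_i |$.
In both cases, $\| w \|_p \leq \kappa$ and $| v | \leq \| v \|_p \, w$ for all $v \in V$. Hence $W_x \triangleq w^{p-1}$ satisfies
$\| W_x \|_{p'} = \| w \|_p^{p-1} \leq r$ and (a). Multiplying (a) by $| a_x(y) |$ and taking expectations gives (b). \hfill $\Box$

\gap

{\bf Remark.} For $p = 2$, the weight is the square root of a leverage score. With $\vartheta_x \triangleq ( f(x),\zeta_x ) \in \R^{n+1}$ and $\dagger$ denoting the pseudoinverse,
$W_x^2 = \vartheta_x^T \left( \E[ \vartheta_x \vartheta_x^T ] \right)^{\dagger} \vartheta_x$. \hfill $\Box$

\subsection{The norm of a convex random function}

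We can now state the main result.

\begin{theorem} \label{th:main} \rm
Let $f$ be a convex $L^p$ random function on $\X \subseteq \R^n$, where $1 < p < \infty$, and let $F(y) \triangleq \| f(y) \|_p$. Define
\begin{equation} \label{eq:Gamma}
\Gamma(y) \, \triangleq \, (5r)^{p-1} \sup_{x \, \in \, {\rm int} \, \X} \, \E\left[ \, W_x \left( \, f(y) + a_x(y) \, \right) \, \right], \qquad y \in \X .
\end{equation}
Then $\Gamma$ and $F + \Gamma$ are convex on $\X$, and $| \Gamma | \leq K_p(n) \, F$. In particular, $F$ is dc on $\X$.
\end{theorem}

\noindent {\bf Proof.} Write $\varphi_x(y) \triangleq \langle W_x, f(y) + a_x(y) \rangle$ and $\Gamma_0 \triangleq \sup_x \varphi_x$, so that $\Gamma = (5r)^{p-1} \Gamma_0$.

\gap

{\sl Step 1: $\Gamma_0$ is finite and convex.} Each $\varphi_x$ is convex because $W_x \geq 0$. Since $a_x \leq f$, H\"older's inequality gives
$\varphi_x(y) \leq 2 \langle W_x,f(y) \rangle \leq 2r F(y)$. It also gives
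$\varphi_x(y) \geq -2r F(y) - r \, \| f(y) - a_x(y) \|_p$. By Lemma~\ref{lm:tangent}, it follows that
\begin{equation} \label{eq:size}
| \, \Gamma_0(y) \, | \, \leq \, 2r \, F(y), \qquad \forall \, y \in \X .
\end{equation}
This proves the convexity of $\Gamma$ and the stated bound.

\gap

{\sl Step 2: a nearly maximizing tangent is small at $y$.} Let $y \in \X$ and $\varepsilon > 0$, and choose $x$ such that
\begin{equation} \label{eq:near max}
\varphi_x(y) \, \geq \, \Gamma_0(y) - \varepsilon .
\end{equation}
From $a_x(y) \leq f(y)$ we get
\[
| a_x(y) | \, = \, 2 \, a_x(y)_+ - a_x(y) \, \leq \, 2 \, f(y)_+ - a_x(y) \, \leq \, 3 \, | f(y) | - \left( \, f(y) + a_x(y) \, \right).
\]
Pair this inequality with $W_x$. By Lemma~\ref{lm:weight}(b), (\ref{eq:near max}), and (\ref{eq:size}),
\begin{equation} \label{eq:key}
\| a_x(y) \|_p \, \leq \, 3r \, F(y) - \varphi_x(y) \, \leq \, 5r \, F(y) + \varepsilon .
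\end{equation}

{\sl Step 3: $F + \Gamma$ is convex.} Let $y = \tau y^1 + (1-\tau) y^2$ with $y^1, y^2 \in \X$ and $\tau \in (0,1)$. For any mapping $\phi$ on $\X$, put
$\Delta \phi \triangleq \tau \phi(y^1) + (1-\tau) \phi(y^2) - \phi(y)$. Then $\Delta f \geq 0$, and we must show that $\Delta F + \Delta \Gamma \geq 0$.
If $F(y) = 0$, both terms are nonnegative. So suppose that $F(y) > 0$ and let
\[
U \, \triangleq \, \mbox{sgn}( f(y) ) \, \left( \, | f(y) | / F(y) \, \right)^{p-1}.
\]
Then $\| U \|_{p'} = 1$ and $\langle U,f(y) \rangle = F(y)$. Therefore
$\Delta F \geq \langle U,\Delta f \rangle \geq -\langle U_-,\Delta f \rangle$.
Given $\varepsilon > 0$, choose $x$ as in (\ref{eq:near max}). Since $a_x(y) \leq f(y)$, we have $f(y)_- \leq | a_x(y) |$. Thus Lemma~\ref{lm:weight}(a) and (\ref{eq:key}) give
\[
U_- \, \leq \, \left( \frac{| a_x(y) |}{F(y)} \right)^{p-1} \leq \, \beta_\varepsilon \, W_x, \qquad \mbox{where } \
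\beta_\varepsilon \, \triangleq \, \left( \, 5r + \frac{\varepsilon}{F(y)} \, \right)^{p-1}.
\]
Consequently $\Delta F \geq -\beta_\varepsilon \langle W_x,\Delta f \rangle$. On the other hand, $\Gamma_0 \geq \varphi_x$ at $y^1$ and $y^2$, the inequality (\ref{eq:near max}) holds at $y$,
and $a_x$ is affine. Hence
\[
\Delta \Gamma_0 \, \geq \, \Delta \varphi_x - \varepsilon \, = \, \langle W_x,\Delta f \rangle - \varepsilon .
\]
Since $\Gamma = \beta_0 \Gamma_0$ and $\langle W_x,\Delta f \rangle \leq r \, \| \Delta f \|_p$, we obtain
\[
\Delta F + \Delta \Gamma \, \geq \, -( \beta_\varepsilon - \beta_0 ) \, r \, \| \Delta f \|_p - \beta_0 \, \varepsilon .
\]
The right-hand side does not involve $x$ and tends to zero as $\varepsilon \downarrow 0$. \hfill $\Box$

\subsection{Standard deviation and other centered deviations}

Subtracting the mean destroys the convexity of $f$. We restore it by treating the mean, and likewise each shared term in (\ref{eq:class}), as an extra variable.

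\begin{proposition} \label{pr:shared} \rm
Let $f$ be given by (\ref{eq:class}) and let $K \triangleq K_p(n+m)$. There is a function $R$ on $\X$ with $| R(x) | \leq K \, \| f(x) \|_p$ such that
\[
H(x) \, \triangleq \, R(x) + (K+1) \sum_{j=1}^m \| c_j \|_p \left[ \, g_j(x) + h_j(x) \, \right]
\]
and $\| f(x) \|_p + H(x)$ are both convex on $\X$.
\end{proposition}

\noindent {\bf Proof.} The function $\wh{f}(x,t) \triangleq f_0(x) + s \sum_j c_j t_j$ is a convex $L^p$ random function on $\X \times \R^m$.
Put $\wh{F} \triangleq \| \wh{f} \|_p$, $g \triangleq (g_j)_{j=1}^m$, and $h \triangleq (h_j)_{j=1}^m$. As $| s | = 1$, we have $\wh{F}(x,g(x) - h(x)) = \| f(x) \|_p$.
Let $\wh{\Gamma}$ be given by Theorem~\ref{th:main}, and let $\Phi$ be either $\wh{\Gamma}$ or $\wh{F} + \wh{\Gamma}$. Then $\Phi$ is convex and
\[
\Phi(x,t) \, \leq \, (K+1) \, \| f_0(x) \|_p + \sum_{j=1}^m L_j \, | t_j |, \qquad \mbox{where } L_j \, \triangleq \, (K+1) \, \| c_j \|_p .
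\]
A convex function on $\R$ that is bounded above by a constant plus $L | t |$ is $L$-Lipschitz. So $\Phi$ is $L_j$-Lipschitz in $t_j$, and the convex function
\[
(x,u,v) \, \mapsto \, \Phi(x,u - v) + \sum_{j=1}^m L_j \, ( u_j + v_j )
\]
is nondecreasing in every $u_j$ and $v_j$. It therefore stays convex in $x$ after the substitution $u = g(x)$, $v = h(x)$. The two choices of $\Phi$ give the two
assertions, with $R(x) \triangleq \wh{\Gamma}(x,g(x) - h(x))$. \hfill $\Box$

\begin{corollary} \label{co:deviation} \rm
The following statements hold under every probability distribution.
\begin{description}
\item[(a)] Let $f$ be a convex $L^2$ random function on $\X \subseteq \R^n$, with mean $\mu$ and standard deviation $\sigma$. Then there is a convex function $H$ on $\X$
that satisfies (\ref{eq:intro}). If $| f | \leq 1$, then $| H | \leq 20n + 41$.
\item[(b)] Let $f$ be given by (\ref{eq:class}). Then $\| f(x) - t(x) \|_p$ is dc on $\X$ for every deterministic dc function $t$. In particular, $\sigma_p(f(x))$ and
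$\| f(x) - \mbox{CVaR}_{\alpha}(f(x)) \|_p$ are dc on $\X$, for every $\alpha \in (0,1)$.
\end{description}
\end{corollary}

\noindent {\bf Proof.} (a) Apply Proposition~\ref{pr:shared} to $f - \mu$, with $s = 1$, $m = 1$, $c_1 = -1$, $g_1 = \mu$, and $h_1 = 0$. Here $K = K_2(n+1) = 10 \, (n+2)$.
If $| f | \leq 1$, then $| \mu | \leq 1$ and $\sigma \leq 1$.

\gap

(b) The function $f - t$ is again of the form (\ref{eq:class}), which proves the first assertion. Next, $f = P_1 - P_2$, where
\[
P_1 \, \triangleq \, s_+ f_0 + \sum_j \left[ \, (c_j)_+ \, g_j + (c_j)_- \, h_j \, \right] \quad \mbox{and} \quad
P_2 \, \triangleq \, s_- f_0 + \sum_j \left[ \, (c_j)_+ \, h_j + (c_j)_- \, g_j \, \right]
\]
are convex in $x$ and integrable. Hence $\E f(x)$ is dc. So is the CVaR, by the identity of \cite[Proposition~1]{NPR19}:
\[
\mbox{CVaR}_{\alpha}(f(x)) \, = \, \min_{\eta \in \R} \left\{ \eta + \frac{\E \max( P_1(x) - \eta, \, P_2(x) )}{1-\alpha} \right\} - \frac{\E P_2(x)}{1-\alpha} \, ,
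\]
in which both terms are convex in $x$. \hfill $\Box$

\gap

{\bf Remarks.} First, suppose in part (a) that $\X = \R^n$ and that $f(\bullet,\omega)$ is $L(\omega)$-Lipschitz with $L \in L^2$. Then $\mu$ and $\sigma$ are
$\| L \|_2$-Lipschitz. By (\ref{eq:intro}), the convex function $H$ is at most a constant plus $(20n+41) \, \| L \|_2 \, \| x \|$. So $H$ is
$(20n + 41) \, \| L \|_2$-Lipschitz.

Second, $H$ cannot be replaced by a multiple of $\mu$ that is independent of the distribution. Take $S$ equally likely scenarios and $\X = [-1,1]$. Let $f = | x | - 1$ in one scenario and $f = 0$
in the others. Then $\sigma + c \mu = S^{-1} ( \sqrt{S-1} - c ) ( 1 - | x | )$, which is convex only for $c \geq \sqrt{S-1}$. \hfill $\Box$

\section{A Study of the Quadratic Recourse Function} \label{sec:recourse}

We turn to the recourse function of \cite{NPR19}, in which the first-stage decision enters both the objective and the constraints:
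\[
\psi(x,\omega) \, \triangleq \, \min_z \left\{ \, q(x,\omega)^Tz + \textstyle{\frac{1}{2}} \, z^TQz \ \mid \ Dz \geq b(x,\omega) \, \right\}.
\]
Here $q(x,\omega) \triangleq d(\omega) + G(\omega)x$ and $b(x,\omega) \triangleq \xi(\omega) - C(\omega)x$. The matrices $Q = Q^T$ and $D$ are fixed, and the other data are measurable.

\begin{proposition} \label{pr:recourse} \rm
Suppose that $\psi$ is finite on $\X \times \Omega$, that $\psi(x) \in L^p$ for all $x \in \X$, and that the entries of $G$ and $C$ are in $L^{2p}$.
Then $\sigma_p(\psi(x))$ and $\| \psi(x) - \mbox{CVaR}_{\alpha}(\psi(x)) \|_p$ are dc on $\X$ in each of the following cases:
\begin{description}
\item[(a)] $Q$ is positive semidefinite and $G = 0$;
\item[(b)] $Q$ is positive definite;
\item[(c)] $C = 0$;
\item[(d)] $D$ has full row rank.
\end{description}
\end{proposition}

\noindent {\bf Proof.} In cases (a) and (b), convex quadratic programming duality gives
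\[
\psi \, = \, \sup_{\eta \geq 0} \left\{ \, b^T\eta + \inf_z \left[ \, ( q - D^T\eta )^Tz + \textstyle{\frac{1}{2}} \, z^TQz \, \right] \right\}.
\]
In case (a), the inner infimum does not depend on $x$, so $\psi$ is a supremum of affine functions of $x$. In case (b), the inner infimum equals
$-\frac{1}{2} ( q - D^T\eta )^TQ^{-1}( q - D^T\eta )$, so $\psi + \frac{1}{2} q^TQ^{-1}q$ is such a supremum. In case (c), the feasible set does not depend on $x$, so $-\psi$ is such a supremum.
In case (d), choose $B$ with $DB = I$ and substitute $z = v + Bb$. This gives
\[
\psi \, = \, q^TBb + \textstyle{\frac{1}{2}} \, b^TB^TQBb + \displaystyle{\inf_{Dv \geq 0}} \left[ \, ( q + QBb )^Tv + \textstyle{\frac{1}{2}} \, v^TQv \, \right],
\]
and the negative of the last term is a supremum of affine functions of $x$.

\gap

In every case, absorbing the affine terms into the supremum yields $\psi = \pm f_0 + \sum_{i \leq j} c_{ij} \, x_i x_j$ with $f_0(\bullet,\omega)$ convex and lower semicontinuous.
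Each $c_{ij}$ is a quadratic form in the entries of $G$ and $C$, and so belongs to $L^p$. Hence $f_0(x) \in L^p$. Since the monomials $x_i x_j$ are dc, $\psi$ is of the form (\ref{eq:class}),
and Corollary~\ref{co:deviation}(b) applies. \hfill $\Box$

\gap

Case (a) contains classical two-stage linear programming. Cases (c) and (d) allow $Q$ to be indefinite. The list omits the general linear program with $x$ in both the objective and the constraints.
We show next that the conclusion is false for that class.

\section{Limits of the DC Property} \label{sec:limits}

\subsection{Three univariate counterexamples}

Let $\theta_k \triangleq 4^{-k^2}$ for $k \geq 1$. The intervals $[ \theta_k,3\theta_k ]$ are pairwise disjoint and lie in $[ 0,3/4 ]$. For a function $\phi$ on $(-1,1)$, put
\[
\delta_k(\phi) \, \triangleq \, \frac{2 \, \phi(2\theta_k) - \phi(\theta_k) - \phi(3\theta_k)}{\theta_k} \, .
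\]

\begin{lemma} \label{lm:test} \rm
If $H$ and $\phi + H$ are convex on $(-1,1)$, then $\sum_k [ \delta_k(\phi) ]_+ \leq H'(3/4) - H'(0) < \infty$, where $H'$ denotes the right derivative.
\end{lemma}

\noindent {\bf Proof.} We have $\delta_k(\phi + H) \leq 0$ and $\delta_k(H) \leq 0$. Hence
$[ \delta_k(\phi) ]_+ \leq -\delta_k(H) \leq H'(3\theta_k) - H'(\theta_k)$. Sum over $k$ and use the monotonicity of $H'$. \hfill $\Box$

\begin{proposition} \label{pr:counter} \rm
Fix $p \in (1,\infty)$. Let $\Omega = \{ 1,2,\ldots \}$, with probabilities $\pi_k$ proportional to $k^{-p}$. Define the linear recourse function
\[
\psi(x,k) \, \triangleq \, \min_z \left\{ \, z_1 + ( 2\theta_k - x ) \, z_2 \ \mid \ z_1 \geq 0, \ \ z_1 \geq x - \theta_k, \ \ 0 \leq z_2 \leq 1 \, \right\}
\]
and the convex random function $f(x,k) \triangleq | x - 2\theta_k | - \theta_k$. Both are uniformly bounded and $1$-Lipschitz in $x$ on $(-1,1)$.
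None of the following functions is dc on $(-1,1)$:
\[
\mbox{(a) } \ \sigma_p(\psi(x)); \qquad \quad \mbox{(b) } \ \| f(x)_- \|_p; \qquad \quad \mbox{(c) } \ \| f(x) - 2 \|_{\infty}.
\]
\end{proposition}

\noindent {\bf Proof.} Note that $\sum_k \pi_k^{1/p} = \infty$. In each case we contradict Lemma~\ref{lm:test}.

\gap

(a) Solving the linear program gives $\psi(x,k) = ( x - \theta_k )_+ - ( x - 2\theta_k )_+$. Let $\one_k$ be the indicator of scenario $k$, and let
$Z_k \triangleq \sum_{j > k} \theta_j \one_j$. Then
\[
\psi(\theta_k) \, = \, Z_k \qquad \mbox{and} \qquad \psi(2\theta_k) \, = \, \psi(3\theta_k) \, = \, Z_k + \theta_k \one_k .
\]
The functional $\sigma_p$ is a seminorm, and $\sigma_p(Z_k) \leq \theta_{k+1}$ because $0 \leq Z_k \leq \theta_{k+1}$. Hence
\begin{equation} \label{eq:defect}
\delta_k( \sigma_p \circ \psi ) \, = \, \frac{\sigma_p( Z_k + \theta_k \one_k ) - \sigma_p(Z_k)}{\theta_k} \, \geq \, \sigma_p(\one_k) - \frac{2 \, \theta_{k+1}}{\theta_k} \, .
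\end{equation}
Since $\sigma_p(\one_k) \geq \pi_k^{1/p} ( 1 - \pi_k )$ and $\sum_k 2 \, \theta_{k+1}/\theta_k < 1$, the sum of the right-hand sides is infinite.

\gap

(b) On $[ \theta_k,3\theta_k ]$, only scenario $k$ has negative values. There $\| f(x)_- \|_p = \pi_k^{1/p} ( \theta_k - | x - 2\theta_k | )$, so $\delta_k = 2 \pi_k^{1/p}$.

\gap

(c) We have $f \leq 2$ on $(-1,1)$. Thus $\| f(x) - 2 \|_{\infty} = 2 + \theta_k - | x - 2\theta_k |$ on $[ \theta_k,3\theta_k ]$, so $\delta_k = 2$. \hfill $\Box$

\gap

{\bf Remark.} In part (a), each $\psi(\bullet,k)$ has one convex kink and one concave kink. So the requirement that each scenario be convex or concave cannot be relaxed even to a single change of curvature.
The example also measures the loss for finitely many scenarios. Give probability $1/S$ to each of $k = 1, \ldots, S$ and take $p = 2$. Then $\sigma_2(\one_k) = \sqrt{S-1}/S$. By (\ref{eq:defect}) and Lemma~\ref{lm:test},
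the slope of any convex $H$ that convexifies $\sigma_2 \circ \psi$ must increase by at least $\sqrt{S-1} - 1$. Thus the order $\sqrt{S}$ of the decomposition in \cite{NPR19} cannot be improved for dc random functions.
\hfill $\Box$

\subsection{Dependence on the dimension}

Lastly, we show that the constant in Corollary~\ref{co:deviation}(a) must grow with the number of variables.

\begin{proposition} \label{pr:lower} \rm
Let $n = 2S$ with $S \geq 2$. There are a polytope $\X \subseteq \R^n$ and a convex piecewise affine random function $f$ with $S$ equally likely scenarios and $| f | \leq 1$, whose standard deviation $\sigma$
has the following property. If $H$ and $\sigma + H$ are convex on $\X$, then
\[
\sup_{\X} H - \inf_{\X} H \, \geq \, \sqrt{ n/2 - 1 } \, .
\]
\end{proposition}

\noindent {\bf Proof.} Write $x = (y,z) \in \R^S \times \R^S$, and let $f(x,\ell) \triangleq \max( \, | z_\ell | - y_\ell, \, -1 \, )$ for $\ell = 1, \ldots, S$.
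With $e^k$ denoting the coordinate vectors of $\R^S$, define
\[
u^k \, \triangleq \, ( e^k,0 ), \qquad \bar{u} \, \triangleq \, \frac{1}{S} \sum_{k=1}^S u^k, \qquad w^{k,\pm} \, \triangleq \, ( e^k,\pm e^k ), \qquad
v^{k,\pm} \, \triangleq \, \bar{u} + S \, ( w^{k,\pm} - \bar{u} ).
\]
Let $\X$ be the convex hull of the $2S$ points $v^{k,\pm}$. Their average is $\bar{u}$. Also,
\[
w^{k,\pm} \, = \, \left( 1 - \frac{1}{S} \right) \bar{u} + \frac{1}{S} \, v^{k,\pm} \qquad \mbox{and} \qquad u^k \, = \, \frac{w^{k,+} + w^{k,-}}{2} \, ,
\]
so all these points belong to $\X$. Direct substitution gives $f(v^{k,\pm},\ell) = (S-1)/S$ for all $k$ and $\ell$. By convexity, $-1 \leq f \leq 1$ on $\X$.
Moreover, $f(w^{k,\pm}) = 0$ and $f(u^k) = -\one_k$. Hence $\sigma(w^{k,\pm}) = 0$ and $\sigma(u^k) = \sqrt{S-1}/S$.

\gap

Let $M \triangleq \max_{k,\pm} H(v^{k,\pm})$. The convexity of $\sigma + H$ and then that of $H$ give
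\[
H(u^k) + \frac{\sqrt{S-1}}{S} \, \leq \, \frac{H(w^{k,+}) + H(w^{k,-})}{2} \, \leq \, \left( 1 - \frac{1}{S} \right) H(\bar{u}) + \frac{M}{S} \, .
\]
Average over $k$ and use $H(\bar{u}) \leq S^{-1} \sum_k H(u^k)$. This yields $M - H(\bar{u}) \geq \sqrt{S-1}$. \hfill $\Box$

\gap

Together with Corollary~\ref{co:deviation}(a), this shows that for convex random functions bounded by one, the worst-case size of the smallest convexifying function of $\sigma$ is
of order at least $\sqrt{n}$ and at most $n$. We do not know the exact order.

\end{document}
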